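\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dto}{\stackrel{d}{\to}}

\title{Oracle Inference for the Global Optimal Value in\\ Nonconvex, Nonsmooth Zero-th Order Simulation Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study confidence intervals for the global minimum value of a function observed through $T$ adaptively chosen noisy evaluations. Existing central limit theorems (CLTs) require a smooth objective with a unique, nondegenerate minimizer. We give one algorithm whose estimator satisfies a $\sqrt T$ CLT with vanishing bias for every continuous subanalytic objective on a cube, in every dimension. The objective may be nonconvex and nondifferentiable, and its minimizers may be tied, degenerate, on the boundary, or spread over a singular set. The algorithm is told none of this. When the noise variance is the same at all minimizers, the asymptotic variance equals that of an oracle who spends the whole budget at a known minimizer. The result holds even where no algorithm can find a point with optimality gap $o(T^{-1/2})$. We also show that the variance cannot be improved, and that the theorem becomes false if ``subanalytic'' is replaced by ``infinitely differentiable.''
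\end{abstract}

\section{Introduction}

An experimenter can make $T$ noisy evaluations of an unknown objective $\mu$ and has no access to gradients. \citet{wu} ask for two things from this one budget: a parameter that nearly minimizes $\mu$, and a confidence interval for the optimal value $\mu^*=\min\mu$. The benchmark for the second task is an oracle who is told a minimizer $\theta^*$ and samples only there. The oracle's error is asymptotically normal with variance $\sigma^2(\theta^*)/T$, where $\sigma^2$ is the noise variance. The four-point algorithm of \citet{wu} comes close to this benchmark when $\mu$ is three times continuously differentiable with a positive definite Hessian. They leave the removal of strong convexity open.

The question matters because the shape of a black-box objective is rarely known. In an A/B test with a tunable treatment, thresholds create kinks, redundant parameters create valleys of equally good choices, and unrelated settings may be locally optimal. One would still like to test whether the best version of the treatment beats the control. So how much must be known about the optimum before its value can be estimated with the oracle's accuracy?

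We show that nothing about the optimum needs to be known if the objective is continuous and \emph{subanalytic}. This class contains all functions that are analytic on a neighborhood of the cube. It is closed under sums, products, composition, absolute values, maxima, minima, and minimization over a subset of the variables. In particular, it contains continuous piecewise polynomials and finite neural networks with ReLU or sigmoid units.

Better optimization alone cannot give this result. Already for $\mu(\theta)=|\theta-a|$, any recommended point misses the optimal value by as much as the width of the desired interval. We therefore sample from a Gibbs distribution whose mean optimality gap is much \emph{larger} than $T^{-1/2}$. Its free energy can be estimated with the oracle variance, whatever the set of minimizers looks like. The difference between the free energy and $\mu^*$ depends only on the volumes of the sublevel sets. We remove it by extrapolating in the temperature, with weights that are the same for every objective.

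Our results are as follows.
\begin{enumerate}
\item A single algorithm gives a $\sqrt T$ CLT with vanishing bias, and an asymptotically exact confidence interval for $\mu^*$, for every continuous subanalytic objective (Theorem~\ref{thm:clt}). It has the oracle variance whenever $\sigma$ is constant on the set of minimizers. This is the main result.
\item As a by-product, the algorithm recommends a point with optimality gap at most $T^{-1/2+o(1)}$ (Theorem~\ref{thm:search}). No search-then-evaluate method can deliver the CLT on this class (Proposition~\ref{prop:ste}).
\item Under Gaussian noise the variance is optimal. At a unique minimizer the CLT also survives every continuous perturbation of size $T^{-1/2}$. In contrast, no algorithm is even $\sqrt T$-consistent for all $C^\infty$ objectives (Theorem~\ref{thm:limits}).
\end{enumerate}
These results count evaluations and are asymptotic for a fixed objective. The algorithm is not computationally efficient.

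\subsection{Connections to Literature}

The closest work estimates an optimal value under sequential sampling. Besides \citet{wu}, \citet{mp} prove $\sqrt T$ asymptotic normality for a companion to the Kiefer--Wolfowitz algorithm, again at a smooth, nondegenerate optimum. \citet{bgz} obtain the rate $T^{-1/2}$ without convexity. They assume H\"older smoothness above two and a unique interior optimum with a definite Hessian. \citet{apt} obtain this rate for smooth, strongly convex functions. \citet{ccz} treat univariate convex functions under a fixed design. We know of no earlier $\sqrt T$ CLT for the global minimum that covers even all polynomials.

In noisy global optimization, rates usually depend on how many cells are needed to cover the near-optimal points \citep{bmss}. The minimax rate over a $\beta$-H\"older class is $(\log T/T)^{\beta/(2\beta+d)}$ \citep{ptpk}. \citet{bull} attains $T^{-1/2}$, up to logarithms, for finitely many optima with coordinatewise power-law behavior. These results bound the optimality gap and do not give a limit distribution. Our search stage imitates pure adaptive search \citep{zs} and nested sampling \citep{skilling}. Implementations of the latter enclose a sublevel set in ellipsoids \citep{fhb}. We use curved boxes instead, and we bound the volume of their union by adapting the Jacobian argument of \citet{kr}.

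When minimizers are tied, the optimal value is a nondifferentiable functional and has no regular estimator \citep{hp}. Inference at each fixed distribution can still be possible. For optimal treatment rules with finitely many actions this is shown by \citet{lv}, and through softmax smoothing by \citet{wcas}. The free energy is the continuous version of the softmax. In that work the smoothing bias is made negligible. Here it exceeds $T^{-1/2}$ by a power of $T$ and has to be cancelled.

The cancellation rests on the power-logarithmic expansion of subanalytic volumes \citep{clr,cm}. The corresponding expansion of the free energy is familiar from singular learning theory \citep{watanabe}. \citet{bach} applies Richardson extrapolation to the smoothing of nonsmooth objectives. We need an order that grows like $\log T$, as in the stable extrapolation of analytic functions \citep{dt}.

\textbf{Organization.} Section~\ref{sec:alg} gives the model and the algorithm. Section~\ref{sec:theory} states the guarantees, Section~\ref{sec:ex} works through examples, and Section~\ref{sec:con} concludes. All proofs are in the Appendix.

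\section{Problem setting and Algorithm}\label{sec:alg}

\subsection{Problem setting}

We use the model of \citet{wu}:
\[
Y(\theta)=\mu(\theta)+\sigma(\theta)\epsilon_\theta,\qquad \theta\in\Theta=[0,1]^d,
\]
where $\E\epsilon_\theta=0$ and $\E\epsilon_\theta^2=1$. The functions $\mu$ and $\sigma$ and the laws of $\epsilon_\theta$ are unknown.

\textbf{Feasible actions.} An algorithm knows $T$ and makes at most $T$ queries. It chooses $\theta_i$ from past observations and its own randomization. Given these, the outcome $y_i$ has the law of $Y(\theta_i)$.

\textbf{Tasks.} The algorithm returns a recommendation $\hat\theta_T$ and an estimator $\hat\mu_T$. We want $\mu(\hat\theta_T)-\mu^*$ to be small, and $\sqrt T(\hat\mu_T-\mu^*)$ to have a centered normal limit with an estimable variance.

We write
\[
S(t)=\{\theta\in\Theta:\mu(\theta)\le\mu^*+t\},\qquad v(t)=\vol S(t),\qquad \Theta^*=S(0).
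\]

\subsection{Our algorithm}

For a temperature $\tau>0$, the free energy and the Gibbs density are
\[
F(\tau)=-\tau\log\int_\Theta e^{-\mu/\tau},\qquad \pi_\tau=e^{(F(\tau)-\mu)/\tau}.
\]
Every bounded probability density $q$ on $\Theta$ satisfies the classical identity
\begin{equation}\label{eq:gibbs}
\int q\mu+\tau\int q\log q=F(\tau)+\tau\KL(q\,\|\,\pi_\tau).
\end{equation}
If we draw queries from a known $q$, the left side is estimated by a sample mean plus a known constant. As an estimator of $F(\tau)$, this has a bias of second order in $q-\pi_\tau$. Stages 1 and 2 below use $o(T)$ samples to find good densities $q$. Stage 3 estimates $F$ at several temperatures, and Stage 4 extrapolates to $\mu^*$.

Put $L=\lceil\log T\rceil$ and $t_j=2^{-j}$. We describe the algorithm for large $T$; for small $T$ the output is arbitrary. A \emph{$D$-box} is a set
\[
B=\{x\in\R^d:\ 0\le x_i-p_i(x_1,\dots,x_{i-1})\le \omega_i,\ i=1,\dots,d\},
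\]
where $\omega_i>0$ and $p_i$ is a polynomial of degree at most $D$. A $D$-box is compact and connected, and its volume is $\prod_i\omega_i$.

\medskip\noindent\textbf{Stage 1: search.}
Start a list of sets $\mathcal A$ with $\Theta$, and a list of points $\mathcal X$ with the center of $\Theta$. Perform one \emph{run} for each $D\in\{1,\dots,L\}$ and each fraction $\ell$ with numerator and denominator in $\{1,\dots,L\}$. A run starts from $j_0=\lceil\log_2L\rceil$ and $A_{j_0}=\Theta$. At levels $j=j_0,j_0+1,\dots$ it does the following.
\begin{enumerate}
\item Draw $N_j=\lceil L^2t_{j+1}^{-\ell}\rceil$ independent uniform \emph{candidates} in $\Theta$. This costs no samples. To \emph{measure} a candidate is to take the median of $L$ sample means, each of $\lceil Lt_j^{-2}\rceil$ new outcomes at that point.
\item Measure all candidates in $A_j$. Let $\hat m_j$ be the smallest measurement and $x_j$ a candidate that attains it.
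\item Call a measured candidate \emph{low} if its measurement is at most $\hat m_j+3t_j$. Call a $D$-box $B\subset\Theta$ \emph{accepted} if $\vol B\ge t_{j+1}^\ell$ and $B$ contains at least $\frac12N_j\vol B$ low candidates. While some accepted box contains an unmeasured candidate, measure that candidate.
\item Let $A_{j+1}$ be the union of the accepted boxes, which is a semialgebraic set. Add $x_j$ to $\mathcal X$. Add $A_{j+1}$ to $\mathcal A$ if it is nonempty.
\end{enumerate}
A run stops when $A_j$ contains no candidate, or when the next measurement would take its total cost above $T/L^4$. A measurement at level $j$ costs at least $4^j$ samples, so $|\mathcal A|,|\mathcal X|\le L^4$.

Finally, sample each point of $\mathcal X$ another $\lfloor T/L^5\rfloor$ times. Let $\hat\theta_T$ be the point with the smallest sample mean.

\medskip\noindent\textbf{Stage 2: fit.}
Define the density
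\[
\nu=\frac1{|\mathcal A|}\sum_{A\in\mathcal A}\frac{1_A}{\vol A},
\]
and write $\langle\cdot,\cdot\rangle_\nu$ and $\|\cdot\|_\nu$ for the inner product and norm of $L^2(\nu)$.

We fit $\mu$ within a fixed finite class. For integers $k,N\ge1$, let $\mathcal F_{k,N}$ consist of the functions $f:\Theta\to\R$ with two properties. First, $|f(x)-f(y)|\le k\|x-y\|^{1/k}$. Second, the graph of $f$ is the union of the images of $N$ maps $(0,1)^d\to\R^{d+1}$ whose partial derivatives of orders $0,\dots,2000kd$ are continuous and bounded by $N$. For each $k,N\le L$, take a smallest $1/T$-net of $\mathcal F_{k,N}$ in the supremum norm, and discard it if it has more than $\exp(T^{0.001})$ elements. Let $\mathcal G_T$ be the union of the remaining nets and the zero function.

Make $\lfloor T/L\rfloor$ independent queries from $\nu$. Split them into $M=L\lceil T^{0.001}\rceil$ equal blocks, ignoring leftovers. For each $\phi=(g-g')/\|g-g'\|_\nu$ with $g,g'\in\mathcal G_T$ and $\|g-g'\|_\nu>0$, let $\hat I(\phi)$ be the median of the block means of $y\,\phi(\theta)$. Choose a minimum distance estimate in the manner of \citet{yatracos}:
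\[
\hat g\in\arg\min_{g\in\mathcal G_T}\ \max_\phi\,\big|\langle g,\phi\rangle_\nu-\hat I(\phi)\big|.
\]

\noindent\textbf{Stage 3: evaluate.}
Set
\[
R=\Big\lfloor\frac{\log T}{100}\Big\rfloor,\qquad \mathcal I=\{R+1,\dots,2R\},\qquad \tau_i=16^iT^{-0.495},\qquad \Lambda=T^{0.001}.
\]
For $i\in\{0\}\cup\mathcal I$, let
\begin{equation}\label{eq:q}
q_i=\min\{\Lambda\nu,\ \alpha_ie^{-\hat g/\tau_i}\},
\end{equation}
where $\alpha_i>0$ is chosen so that $\int q_i=1$. Make $n_i$ independent queries from $q_i$, with $n_0=\lfloor T-4T/L\rfloor$ and $n_i=\lfloor T/L^2\rfloor$ for $i\in\mathcal I$. Let $\bar y_i$ be the mean outcome of batch $i$, and put
\[
\hat F_i=\bar y_i+\tau_i\int q_i\log q_i .
\]

\noindent\textbf{Stage 4: extrapolate.}
Let $b_i=\prod_{j\in\mathcal I\setminus\{i\}}j/(j-i)$. These are the Lagrange coefficients that recover $p(0)$ from $(p(i))_{i\in\mathcal I}$ for polynomials $p$ of degree less than $R$. Output
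\begin{equation}\label{eq:est}
\hat\mu_T=\frac{\hat F_0-\sum_{i\in\mathcal I}16^{-i}b_i\hat F_i}{1-\sum_{i\in\mathcal I}16^{-i}b_i},
\end{equation}
and let $\hat\sigma_T^2$ be the sample variance of batch $0$.

The runs, the choice of $\hat\theta_T$, the fit, and the batches in $\mathcal I$ each use at most $T/L$ samples. The total is therefore at most $T$.

\subsection{The failure of search-then-evaluate}

A search-then-evaluate method first finds $\hat\theta_T$ and then averages fresh outcomes there. Its conditional bias is the optimality gap of $\hat\theta_T$. For smooth, strongly convex objectives the gap can be made $o_p(T^{-1/2})$. A single kink rules this out for every search procedure.

\begin{proposition}\label{prop:ste}
Let $d=1$, let the noise be standard normal, and let $\mu(\theta)=|\theta-a|$. For every algorithm, the set of $a\in[0,1]$ at which $\sqrt T(\mu(\hat\theta_T)-\mu^*)\to0$ in probability has Lebesgue measure zero.
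\end{proposition}

\subsection{On the choice of parameters}

The numerical constants are the same for all objectives and have not been optimized. The temperature $\tau_0$ is slightly above $T^{-1/2}$, so that $\pi_{\tau_0}$ can be learned from $o(T)$ samples. The proof bounds the three sources of bias as follows.
\begin{center}
\begin{tabular}{ll}
Error of the fit $\hat g$ & $T^{-0.503+o(1)}$\\
Gibbs mass missed by the search & $T^{-0.5024}$\\
Extrapolation error & $T^{-0.505+o(1)}$
\end{tabular}
\end{center}

The gap between the index $0$ and the set $\mathcal I$ keeps the extrapolation from adding variance. Indeed,
\[
|b_i|=\frac Ri\binom{2R}{R}\binom{R-1}{i-R-1},
\]
and hence
\begin{equation}\label{eq:weights}
\sum_{i\in\mathcal I}|b_i|\le8^R\le T^{0.021},\qquad \sum_{i\in\mathcal I}16^{-i}|b_i|\le2^{-R}.
\end{equation}
So batch $0$ receives asymptotically all of the weight and all of the samples. We also record that
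\begin{equation}\label{eq:temps}
T^{-0.468}\le\tau_i\le T^{-0.439}\qquad(i\in\mathcal I).
\end{equation}

\section{Theory}\label{sec:theory}

We isolate the two properties of subanalytic functions that the proof uses. An \emph{o-minimal structure} is a collection of subsets of the spaces $\R^n$ that contains the semialgebraic sets, is closed under Boolean operations, products and projections, and whose subsets of $\R$ are finite unions of points and intervals. Its sets, and the functions whose graphs belong to it, are called \emph{definable}. We say \emph{subanalytic} for definable in the structure generated by restrictions of analytic functions to compact cubes inside their domains. This structure is o-minimal \citep{vdd86}.

\begin{assumption}\label{as:def}
$\mu$ is H\"older continuous and definable in some o-minimal structure.
\end{assumption}

\begin{assumption}\label{as:vol}
As $t\downarrow0$,
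\[
v(t)=\sum_{k=0}^{K}c_k\,t^{\lambda_k}\big(\log(1/t)\big)^{m_k}+O(t^{\lambda_0+1}),
\]
where $c_0>0$, $\lambda_k\ge0$, the $m_k$ are nonnegative integers, and each term with $k\ge1$ is of smaller order than the term with $k=0$. We write $\lambda=\lambda_0$.
\end{assumption}

\begin{assumption}\label{as:sigma}
$\sigma$ is continuous on $\Theta$ and positive on $\Theta^*$.
\end{assumption}

\begin{assumption}\label{as:noise}
$\sup_\theta\E|\epsilon_\theta|^{2+\kappa}<\infty$ for some $\kappa\in(0,1]$.
\end{assumption}

The last two are the noise conditions of \citet{wu}, with positivity added so that we can studentize. The algorithm does not know the structure, or any exponent or constant in these assumptions.

\begin{proposition}\label{prop:sub}
Every continuous subanalytic function on $\Theta$ satisfies Assumptions~\ref{as:def} and~\ref{as:vol}.
\end{proposition}

The first step is to show that the search captures almost all of each sublevel set, inside a set of comparable volume.

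\begin{theorem}\label{thm:search}
Suppose that Assumptions~\ref{as:def}--\ref{as:sigma} hold, and fix $0<\gamma<\gamma'<1$. There is a constant $C$ such that the following holds with probability tending to one. For every $t=2^{-j}$ in $[T^{-1/(2+\gamma')},T^{-1/4}]$ there are $A\in\mathcal A$ and $x\in\mathcal X$ with
\[
\vol A\le Cv(12t),\qquad \vol(S(t)\setminus A)\le t^{\lambda+\gamma},\qquad \mu(x)\le\mu^*+3t .
\]
Moreover, $\mu(\hat\theta_T)-\mu^*=o_p(T^{-1/2+\eta})$ for every $\eta>0$.
\end{theorem}

\begin{remark}
By Proposition~\ref{prop:ste}, the exponent $1/2$ cannot be improved on this class. Specialized optimizers are faster on smooth, strongly convex objectives. One can give such an optimizer $T/L$ samples from batch $0$ without affecting the next theorem.
\end{remark}

Our main result is the following.

\begin{theorem}\label{thm:clt}
Let $\mu$ be continuous and subanalytic, or more generally let it satisfy Assumptions~\ref{as:def} and~\ref{as:vol}. Suppose that Assumptions~\ref{as:sigma} and~\ref{as:noise} hold. Then
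\[
\frac{\sqrt T(\hat\mu_T-\mu^*)}{\hat\sigma_T}\dto\mathcal N(0,1),
\qquad
\min_{\Theta^*}\sigma-o_p(1)\le\hat\sigma_T\le\max_{\Theta^*}\sigma+o_p(1).
\]
In particular, if $\sigma$ takes a single value $\sigma_*$ on $\Theta^*$, then
\[
\sqrt T(\hat\mu_T-\mu^*)\dto\mathcal N(0,\sigma_*^2).
\]
\end{theorem}

It follows that
\begin{equation}\label{eq:ci}
\big[\hat\mu_T-z_{1-\alpha/2}\,\hat\sigma_T/\sqrt T,\ \ \hat\mu_T+z_{1-\alpha/2}\,\hat\sigma_T/\sqrt T\big]
\end{equation}
covers $\mu^*$ with probability tending to $1-\alpha$, where $z_{1-\alpha/2}$ is the standard normal quantile.

\begin{remark}
The function $\sigma$ is constant on $\Theta^*$ if the minimizer is unique or the noise is homoscedastic. It is also constant there if the variance is a function of the mean, as for Bernoulli outcomes. In other cases \eqref{eq:ci} is still valid, but it may be wider than the interval of an oracle who knows the least noisy minimizer.
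\end{remark}

The last theorem describes how far this result can be improved.

\begin{theorem}\label{thm:limits}
Let the noise be standard normal.
\begin{enumerate}
\item[(i)] Fix a continuous $\mu$. Suppose that the estimator $\tilde\mu_T$ of some algorithm satisfies $\sqrt T(\tilde\mu_T-\mu^*-c)\dto\mathcal N(0,s^2)$ under the objective $\mu+c$, for every $c\in[0,1]$. Then $s^2\ge1$.
\item[(ii)] Let $\mu$ satisfy Assumptions~\ref{as:def} and~\ref{as:vol} and have a unique minimizer. Let $h$ be any continuous function on $\Theta$. Under the objectives $\mu+h/\sqrt T$, the estimator \eqref{eq:est} satisfies
\[
\sqrt T\big(\hat\mu_T-\min(\mu+h/\sqrt T)\big)\dto\mathcal N(0,1).
\]
\item[(iii)] For every algorithm on $[0,1]$ with estimator $\tilde\mu_T$, there is a fixed $\mu\in C^\infty[0,1]$ for which $\sqrt T(\tilde\mu_T-\mu^*)$ is not bounded in probability.
\end{enumerate}
\end{theorem}

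\begin{remark}
Theorem~\ref{thm:clt} cannot hold uniformly over all subanalytic objectives, since a narrow piecewise linear well escapes any fixed budget. At ties, local uniformity is also ruled out \citep{hp}. Part (ii) shows that kinks, flat minima and boundary minima cause no such local failure.
\end{remark}

\section{Examples}\label{sec:ex}

We give three closed-form examples in place of simulations. Write $u=\log(1/\tau)$.

\textbf{A kink.} Let $\mu(\theta)=\mu^*+|\theta-a|$ with $0<a<1$. Then $v(t)=2t$ for small $t$, and $F(\tau)=\mu^*+\tau(u-\log2)$ up to exponentially small terms. Stage 4 cancels $\tau(u-\log2)$ exactly. Thus the value is estimated as well as if $a$ were known, although Proposition~\ref{prop:ste} shows that $a$ cannot be found accurately enough to act as the oracle does.

\textbf{Crossing lines of minimizers.} Let $\mu(\theta)=\mu^*+\theta_1\theta_2$ on $[0,1]^2$. Then $v(t)=t\log(1/t)+t$ for $t\le1$. Up to exponentially small terms,
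\[
F(\tau)=\mu^*+\tau\big(u-\log(u+\gamma_E)\big),
\]
where $\gamma_E$ is Euler's constant. With a fixed order $R\ge2$, Stage 4 would leave a bias of order $\tau_0/(\log T)^R$, which is far above $T^{-1/2}$. This is why $R$ grows with $T$.

\textbf{A curved valley.} Let $\mu(\theta)=\mu^*+|\theta_2-\sin\theta_1|+(\theta_1-\frac12)^4$. For small $t$, the set $S(t)$ is a curved strip of volume $\frac{16}5t^{5/4}$. Its convex hull has volume of order $t^{3/4}$, so a convex search region would waste almost all of its samples. A $3$-box built on the Taylor polynomial of the sine follows the strip to within a constant factor.

\section{Conclusion}\label{sec:con}

For subanalytic objectives, inference on the global optimal value at the oracle's rate needs neither convexity, smoothness, nor uniqueness of the minimizer. The oracle's variance is attained as well whenever the minimizers share one noise level. Three questions remain. We do not know whether Assumption~\ref{as:vol} can be dropped; this matters because an expectation of a subanalytic function need not be subanalytic. We do not know whether the smallest variance on $\Theta^*$ is always attainable. Finally, practical use would require tractable versions of Stages 1 and 2 and better constants.

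\appendix
\section*{Appendix}

Constants $C,c>0$ may change from line to line. They may depend on $d$, $\mu$, the noise and fixed parameters, but not on $T$, $t$ or $\delta$. We write ``w.h.p.'' for ``with probability tending to one.''

\subsection*{Proof for Section 2}

Let $\PP_f$ be the law of the whole experiment under the objective $f$. For standard normal noise, the chain rule and Pinsker's inequality give
\begin{equation}\label{eq:kl}
\KL(\PP_f\|\PP_g)=\tfrac12\E_f\sum_i\big(f(\theta_i)-g(\theta_i)\big)^2,\qquad
\mathrm{TV}(\PP_f,\PP_g)\le\sqrt{\KL(\PP_f\|\PP_g)/2}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:ste}]
Put $h=1/(2\sqrt T)$, and let $p_T(a)$ be the probability under $a$ that $|\hat\theta_T-a|<h/2$. By \eqref{eq:kl}, the laws under $a$ and $a+h$ are within $1/4$ in total variation. The two events are disjoint, so $p_T(a)+p_T(a+h)\le5/4$.

Let $G=\{a:p_T(a)\to1\}$, and integrate this inequality over $G\cap(G-h)$. The measure of that set tends to $\vol G$. Also $\int_G(1-p_T)\to0$ by dominated convergence. Hence $2\vol G\le\frac54\vol G$, and $\vol G=0$.
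\end{proof}

\subsection*{Proofs for Section 3}

A \emph{definable family} is the collection of fibers of one definable set. We use the following standard facts \citep{vdd98}.
\begin{itemize}
\item[(O1)] A set described from definable sets by a first-order formula is definable.
\item[(O2)] For every $r$, definable sets and functions admit finite cylindrical decompositions into $C^r$ cells. In particular, a definable function of one variable is piecewise $C^r$. A definable function on a subset of $\R^d$ is $C^1$ on an open set that covers its domain up to a null set.
\item[(O3)] The members of a definable family have a bounded number of connected components.
\item[(O4)] One can choose a point from each nonempty member of a definable family by a definable function.
\item[(O5)] A definable family has finite Vapnik--Chervonenkis (VC) dimension.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:sub}]
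A subanalytic function of one variable has a convergent Puiseux expansion at $0^+$, with finitely many negative powers \citep{vdd86}. The modulus of continuity of $\mu$ is subanalytic by (O1) and tends to zero. It is therefore bounded by a constant times a positive power. This gives Assumption~\ref{as:def}.

The volume of the members of a bounded subanalytic family is a polynomial in subanalytic functions of the parameter and in logarithms of positive such functions (\citealp{clr}; \citealp[Theorem~1.3]{cm}). Substituting Puiseux expansions, we get for small $t$ a finite sum $v(t)=\sum_m\varphi_m(t)(\log(1/t))^m$, where the $\varphi_m$ are convergent Puiseux series. Continuity of $\mu$ gives $0<v(t)\le1$ for $t>0$. So there is a leading term, with positive coefficient and with exponent $\lambda\ge0$. Keeping the terms with exponent at most $\lambda+1$ gives Assumption~\ref{as:vol}.
\end{proof}

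Theorem~\ref{thm:search} rests on three geometric lemmas. The first says that few boxes nearly fill a sublevel set. The second says that the boxes which overlap it substantially have a small union. The third says that every large box in it can be reached from the previous level.

The first lemma is in the spirit of the Yomdin--Gromov parametrization \citep[see][]{pw}. We prove it directly because we need pieces of a particular shape.

\begin{lemma}\label{lem:cover}
Let $g_z:[0,1]^d\to[0,1]^k$ be a definable family of maps, and let $\varepsilon>0$. There are $D$ and $C$ with the following property. For all $z$ and $\delta\in(0,1)$, at most $C\delta^{-\varepsilon}$ $D$-boxes contained in $[0,1]^d$ cover all but volume $\delta$ of $[0,1]^d$, and on each of them every coordinate of $g_z$ is uniformly within $\delta$ of a polynomial of degree at most $D$.
\end{lemma}

Boxes are connected. Hence, if $\delta<1/2$, a coordinate with values in $\{0,1\}$ is constant on each of these boxes.

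\begin{proof}
We use induction on $d$; the case $d=0$ is trivial. We may assume that $\varepsilon\le1$ and that $\delta$ is small. After rescaling $\delta$, it is enough to bound both errors by $C\delta$. Fix an integer $r>4/\varepsilon$ and put $h=\delta^{1/r}\le1/3$. Write points as $(x,y)\in[0,1]^{d-1}\times[0,1]$.

\emph{Step 1: breakpoints.} Call $y\in(0,1)$ regular for $(z,x)$ if, near $y$, each coordinate of $g_z(x,\cdot)$ is $C^{r+1}$ and its derivatives of orders $r$ and $r+1$ each have constant sign, possibly zero. Call all other points of $[0,1]$ breakpoints. By (O1)--(O3), they can be listed as $0=\xi_0\le\dots\le\xi_m=1$, with $m$ fixed and each $\xi_l$ definable in $(z,x)$.

Let $f$ be a coordinate of $g_z(x,\cdot)$, and let $y$ be at distance $\rho>0$ from the breakpoints. The function $|f^{(r)}|$ is monotone between breakpoints. So $|f^{(r)}|\ge|f^{(r)}(y)|$ on an interval of length $\rho$ with endpoint $y$. An $r$-th difference of $f$ with step $\rho/(2r)$ in that interval has absolute value at most $2^r$. The mean value theorem for differences gives
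\begin{equation}\label{eq:der}
|f^{(r)}(y)|\le(4r/\rho)^r .
\end{equation}

\emph{Step 2: slabs.} Apply the induction hypothesis to $(\xi_0,\dots,\xi_m)$, with accuracy $\delta$ and exponent $\varepsilon/4$. This yields a set $\mathcal P$ of at most $C\delta^{-\varepsilon/4}$ polynomials of bounded degree. For $x$ outside a set of volume $\delta$, every breakpoint is within $\delta$ of $p(x)$ for some $p\in\mathcal P$.

A \emph{slab} is a family of intervals $I(x)=p(x)\pm[\beta,(1+h)\beta]$, with one choice of sign, $p\in\mathcal P$, and $\beta=\delta(1+h)^n\le2$ for an integer $n\ge0$. The number of slabs is at most $C\delta^{-\varepsilon/4}h^{-1}\log(1/\delta)\le C\delta^{-\varepsilon/2}$. Call $x$ \emph{admissible} for a slab if $I(x)\subset[0,1]$ and $I(x)$ is at distance at least $\beta/3$ from all breakpoints.

Suppose that $x$ is not exceptional and that $y$ is at distance $\rho\ge2\delta$ from the breakpoints. Choose $p\in\mathcal P$ with $p(x)$ within $\delta$ of the nearest breakpoint. Then $\delta\le|y-p(x)|\le3\rho/2$. So $y\in I(x)$ for a slab with $\beta\le3\rho/2$. This interval has length $h\beta\le\rho/2$, and so it stays at distance at least $\rho/2\ge\beta/3$ from the breakpoints. Hence $x$ is admissible. The admissible parts of the slabs thus cover all but volume $C\delta$ of the cube.

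\emph{Step 3: interpolation.} Fix a slab. For admissible $x$, interpolate $g_z(x,\cdot)$ at $r$ equally spaced nodes of $I(x)$. By \eqref{eq:der}, the error on $I(x)$ is at most $C(h\beta)^r\beta^{-r}=C\delta$.

Consider the map that sends $x$ to the indicator of admissibility and the values of $g_z$ at the nodes, with these values set to zero for inadmissible $x$. These maps form one definable family, with parameters $z$, $\beta$, $h$, the sign, and the coefficients of $p$. Apply the induction hypothesis to it, with accuracy $\delta^2$ and exponent $\varepsilon/4$. We get at most $C\delta^{-\varepsilon/2}$ boxes $B'\subset[0,1]^{d-1}$, and admissibility is constant on each.

For admissible $B'$, the set $\{(x,y):x\in B',\,y\in I(x)\}$ is a box of bounded degree inside the cube. In the interpolation formula, replace the nodal values by their polynomial approximations. The Lagrange basis functions are polynomials in $y-p(x)$ and are bounded on the slab by a constant depending only on $r$. So we obtain a polynomial in $(x,y)$ of bounded degree that is within $C\delta$ of $g_z$ on this box.

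Over all slabs there are at most $C\delta^{-\varepsilon}$ boxes. The uncovered volume is at most $C\delta+C\delta^{-\varepsilon/2}\delta^2\le C\delta$.
\end{proof}

The second lemma adapts the argument of \citet{kr} from tubes to polynomial curves.

\begin{lemma}\label{lem:hull}
Under Assumption~\ref{as:def}, for each $D\ge1$ there are a constant $C$ and measurable sets $U(t)$, $t>0$, such that $\vol U(t)\le Cv(t)$ and $U(t)$ contains every $D$-box $B$ with $\vol(B\cap S(t))\ge\frac13\vol B$.
\end{lemma}

\begin{proof}
Let $B$ be such a box. The equations $x_i=p_i(x_1,\dots,x_{i-1})+\omega_iy_i$ define a polynomial map $\psi$ of degree at most $D'=D^d$. It has constant Jacobian and maps $[0,1]^d$ bijectively onto $B$. So $[0,1]^d\cap\psi^{-1}(S(t))$ has volume at least $1/3$.

Fix $x=\psi(y)\in B$. By polar coordinates around $y$, there is a unit vector $e$ such that the curve $\zeta(s)=\psi(y+se)$ lies in $S(t)$ for a set of $s\in[0,\sqrt d]$ of measure at least $c$. By (O3), the set of all such $s$ has a bounded number of components, uniformly in $t$ and in the coefficients of $\zeta$. It therefore contains an interval $I$ from a fixed, sufficiently fine, finite partition of $[0,\sqrt d]$. Hence $x$ belongs to the definable set
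\[
U_I(t)=\{\zeta(0):\ \zeta:\R\to\R^d\text{ is polynomial of degree at most }D',\ \zeta(I)\subset S(t)\}.
\]
Take $U(t)=\bigcup_IU_I(t)$. It remains to bound the volume of one $U_I(t)$.

By (O4), there are definable functions $a_k(t,x)$ such that
\[
\Psi_s(x)=x+\sum_{k=1}^{D'}a_k(t,x)s^k\in S(t)\qquad\text{for }x\in U_I(t),\ s\in I .
\]
By (O2), the $a_k(t,\cdot)$ are $C^1$ on an open set $O$ of full measure in $U_I(t)$. For $x\in O$, the determinant $\Delta(x,s)=\det\nabla_x\Psi_s(x)$ is a polynomial in $s$ of degree at most $dD'$, and $\Delta(x,0)=1$. Equivalence of norms on such polynomials gives $\int_I|\Delta(x,s)|\,ds\ge c$.

A point $x\in O$ with $\Delta(x,s)\ne0$ is isolated in its fiber of $\Psi_s$. These fibers form a definable family, so by (O3) each has at most $C$ isolated points. The area formula gives $\int_O|\Delta(x,s)|\,dx\le Cv(t)$ for every $s\in I$. Integrating over $s\in I$ yields $c\vol U_I(t)\le Cv(t)$.
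\end{proof}

For given $D$ and $\ell$, let $\mathcal B(t)$ be the collection of $D$-boxes $B\subset S(t)$ with $\vol B\ge t^\ell$.

\begin{lemma}\label{lem:chain}
Suppose that Assumption~\ref{as:def} holds and that $\ell$ is rational. There is $t^*>0$ with the following property. For every $0<t\le t^*/2$ and $B\in\mathcal B(t)$, there is a finite chain $B_0,B_1,\dots,B_n=B$, with $n\ge1$, such that $B_0\in\mathcal B(2t)$, each $B_k$ belongs to $\mathcal B(t')$ for some $t'\in[t,2t]$, and $\vol(B_k\cap B_{k-1})\ge0.9\vol B_k$.
\end{lemma}

\begin{proof}
Parametrize boxes by the vector $z$ of their coefficients and widths. The set $\{(t,z):t>0,\ B_z\in\mathcal B(t)\}$ is definable. Take a cylindrical cell decomposition of it, with $t$ as the first coordinate. Choose $t^*$ so that $(0,t^*]$ lies in one interval of the induced decomposition of the $t$-axis.

Every cell that meets $\{t\le t^*\}$ has a continuous section over $(0,t^*]$ through each of its points with $t\le t^*$. One builds the section a coordinate at a time. On a graph, follow the graph. In a bounded band, keep a fixed relative position. In an unbounded band, keep a fixed distance from the finite boundary, or a fixed value if there is none.

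Thus $B$ lies on a continuous path $t'\mapsto z(t')$, $t'\in[t,2t]$, with $B_{z(t')}\in\mathcal B(t')$. Boxes have null boundaries, so the indicator of $B_{z(t')}$ is continuous in $L^1(\Theta)$. The volumes along the path are bounded below. A fine enough partition of $[t,2t]$ gives the chain.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:search}]
\emph{Step 1: choice of a run.} Take a rational $\ell\in(\lambda+\gamma,\lambda+\gamma')$ and put $\varepsilon=(\ell-\lambda-\gamma)/2$. Apply Lemma~\ref{lem:cover} to the indicators of the sets $S(t)$, with $\delta=t^\ell$ and exponent $\varepsilon/\ell$. This fixes $D$. All but volume $t^\ell$ of $S(t)$ is covered by at most $Ct^{-\varepsilon}$ boxes contained in $S(t)$. Discard those of volume less than $t^\ell$. Since $v(t)=t^{\lambda+o(1)}$, for small $t$ we get
\begin{equation}\label{eq:fill}
\vol\Big(S(t)\setminus\bigcup_{B\in\mathcal B(t)}B\Big)\le t^\ell+Ct^{\ell-\varepsilon}\le t^{\lambda+\gamma}<v(t).
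\end{equation}
In particular, $\mathcal B(t)$ is nonempty.

For large $T$ the pair $(D,\ell)$ is one of the runs, $t_{j_0}\le t^*$, and \eqref{eq:fill} holds for all $t\le t_{j_0}$. Let $j_1$ be the largest $j$ with $t_j\ge T^{-1/(2+\gamma')}$. We study levels $j_0,\dots,j_1$ of this run without its budget cap, and show in Step 4 that the cap is not reached.

\emph{Step 2: two likely events.} We may regard the measurements of all candidates as drawn in advance and revealed on request. There are $T^{O(1)}$ candidates at these levels. By Chebyshev's inequality, each sample mean in a measurement errs by more than $t_j$ with probability at most $C/L$. The median does so with probability at most $2^L(C/L)^{L/2}$, which is smaller than any power of $1/T$. So w.h.p.\ every measurement at every level $j\le j_1$ has error at most $t_j$.

Next we use the relative VC inequality \citep[Section~5.1]{bbl}. For a class of VC dimension $V$ and the empirical measure $P_N$ of $N$ independent draws from $P$, with probability at least $1-1/T$ every set $E$ in the class satisfies
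\[
|P_N(E)-P(E)|\le C\big(\sqrt{P(E)\chi}+\chi\big),\qquad \chi=\frac{V\log(2N)+\log T}{N}.
\]
By (O5), this applies to the sets $B\cap B'$ and $B\cap S(t)$, where $B$ and $B'$ are $D$-boxes. At level $j$ we have $\chi\le Ct_{j+1}^\ell/L$. Hence w.h.p., for all $j\le j_1$, all $D$-boxes $B\subset\Theta$ with $\vol B\ge t_{j+1}^\ell$, and all such subsets $E$ of $B$,
\begin{equation}\label{eq:vc}
\big|\#\{\text{candidates in }E\}-N_j\vol E\big|\le0.1\,N_j\vol B .
\end{equation}
We work on these two events.

\emph{Step 3: no large box is lost.} We show by induction that $A_j$ contains every box in $\mathcal B(t_j)$. This is clear for $j=j_0$. Assume it for $j$.

By \eqref{eq:vc}, $A_j\cap S(t_j)$ contains a candidate. Therefore
\[
\mu^*-t_j\le\hat m_j\le\mu^*+2t_j,\qquad \mu(x_j)\le\mu^*+3t_j .
\]
It follows that every measured candidate in $S(t_j)$ is low, and that every low candidate lies in $S(6t_j)$.

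Let $B\in\mathcal B(t_{j+1})$, and take its chain from Lemma~\ref{lem:chain}. All boxes in the chain lie in $S(t_j)$ and have volume at least $t_{j+1}^\ell$. Since $B_0\subset A_j$, all candidates in $B_0$ are measured and low. Suppose that all candidates in $B_{k-1}$ are low at the end of the level. By \eqref{eq:vc}, $B_k$ then contains at least $0.8N_j\vol B_k$ low candidates. So $B_k$ is accepted, and all its candidates are measured and low. Hence $B$ is accepted and $B\subset A_{j+1}$.

This completes the induction. With \eqref{eq:fill}, it gives $\vol(S(t_j)\setminus A_j)\le t_j^{\lambda+\gamma}$.

\emph{Step 4: volume and cost.} If $B$ is accepted at level $j$, then \eqref{eq:vc} gives $\vol(B\cap S(6t_j))\ge0.4\vol B$. By Lemma~\ref{lem:hull}, $A_{j+1}\subset U(6t_j)=U(12t_{j+1})$. This proves the bound on $\vol A$.

Level $j_0$ costs $L^{O(1)}$ samples. At a later level $j$, every measured candidate lies in the deterministic set $U(12t_j)\cup U(6t_j)$. The expected cost of measuring all candidates in that set is at most
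\[
CN_j\,v(12t_j)\,L^2t_j^{-2}\le T^{o(1)}\,t_j^{-(2+\ell-\lambda)}\le T^{\frac{2+\ell-\lambda}{2+\gamma'}+o(1)}.
\]
Here $\ell-\lambda<\gamma'$, and there are at most $L$ levels. By Markov's inequality, the total cost is below $T/L^4$ w.h.p. This proves the first assertion.

\emph{Step 5: the recommendation.} By Chebyshev's inequality and a union bound, the at most $L^4$ sample means used to choose $\hat\theta_T$ are w.h.p.\ all accurate to $L^5/\sqrt T$. So w.h.p.
\[
\mu(\hat\theta_T)-\mu^*\le6T^{-1/(2+\gamma')}+2L^5T^{-1/2}.
\]
Since $\gamma'$ can be taken arbitrarily small, the second assertion follows.
\end{proof}

For Theorem~\ref{thm:clt} we bound, in turn, the error of the fit, the bias of each $\hat F_i$, and the extrapolation error. Assumptions~\ref{as:def}--\ref{as:sigma} are in force in the next three lemmas.

\begin{lemma}\label{lem:fit}
W.h.p., $\|\hat g-\mu\|_\nu^2\le CL^2T^{-0.999}$.
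\end{lemma}

\begin{proof}
For every $r$, a bounded definable set of dimension $d$ is a finite union of images of $C^r$ maps on $(0,1)^d$ with bounded derivatives up to order $r$ \citep[Section~2]{pw}. Applying this to the graph of $\mu$ shows that $\mu\in\mathcal F_{k,N}$ for some $k$ and $N$.

Put $r=2000kd$. By the entropy bound for $C^r$ balls \citep{kt}, the $N$-tuples of maps in the definition of $\mathcal F_{k,N}$ split into at most $\exp(C\delta^{-d/r})$ classes of uniform diameter at most $\delta$. Suppose that $f,g\in\mathcal F_{k,N}$ have tuples in the same class. Then every point of the graph of $f$ is within $\delta$ of the graph of $g$, and so $\|f-g\|_\infty\le\delta+k\delta^{1/k}$. Taking $\delta=(2kT)^{-k}$ gives a $1/T$-net of size at most $\exp(CT^{0.0005})$. Hence, for large $T$, some $g_0\in\mathcal G_T$ satisfies $\|g_0-\mu\|_\infty\le1/T$.

Now condition on Stage 1. For each $\phi$, the variable $y\,\phi(\theta)$ has mean $\langle\mu,\phi\rangle_\nu$. Its second moment is at most $\sup_\theta\E Y(\theta)^2$, because $\|\phi\|_\nu=1$. Put $e_T=C\sqrt{ML/T}$ with $C$ large. A block mean errs by more than $e_T$ with probability at most $1/16$, so the median does so with probability at most $2^{-M}$. Since $|\mathcal G_T|^22^{-M}\to0$, w.h.p.\ all the $\hat I(\phi)$ are accurate to $e_T$.

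On this event the fitting criterion is at most $e_T+1/T$ at $g_0$, and hence also at $\hat g$. Testing against the normalized difference of $\hat g$ and $g_0$, if it is nonzero, gives $\|\hat g-g_0\|_\nu\le2(e_T+1/T)$. The claim follows.
\end{proof}

Define
\[
Z(\tau)=\int_\Theta e^{-(\mu-\mu^*)/\tau},\qquad
\Delta_i=\int q_i\mu+\tau_i\int q_i\log q_i-F(\tau_i).
\]
Then $F(\tau)=\mu^*-\tau\log Z(\tau)$ and $Z(\tau)\ge v(\tau)/e$. Given Stages 1 and 2, $\Delta_i$ is the bias of $\hat F_i$.

\begin{lemma}\label{lem:bias}
Put $\gamma_0=0.015$, and $\gamma_i=0.1$ for $i\in\mathcal I$. W.h.p., uniformly over $i\in\{0\}\cup\mathcal I$,
\[
0\le\Delta_i\le T^{-0.503+o(1)}+T^{o(1)}\tau_i^{1+\gamma_i}.
\]
\end{lemma}

\begin{proof}
The lower bound follows from \eqref{eq:gibbs}. Fix $i$ and write $\tau=\tau_i$ and $J_g(q)=\int qg+\tau\int q\log q$.

\emph{Step 1: the error of the fit enters quadratically.} Let $q\le\Lambda\nu$ be a probability density. With all integrals taken over $\{\nu>0\}$,
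\[
J_{\hat g}(q)-J_{\hat g}(q_i)=\tau\KL(q\|q_i)+\int(q-q_i)\big(\hat g+\tau\log q_i-\tau\log\alpha_i\big).
\]
By \eqref{eq:q}, the second factor in the last integral vanishes where $q_i<\Lambda\nu$. Elsewhere both factors are nonpositive. So this integral is nonnegative.

We also have $x\log(x/y)-x+y\ge(x-y)^2/(2\max\{x,y\})$ for $x\ge0$ and $y>0$. With $\rho^2=\int(q-q_i)^2/\nu$, this gives $\KL(q\|q_i)\ge\rho^2/(2\Lambda)$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:fit},
\begin{equation}\label{eq:second}
J_\mu(q_i)-J_\mu(q)\le-\frac{\tau\rho^2}{2\Lambda}+\rho\|\hat g-\mu\|_\nu
\le\frac{\Lambda\|\hat g-\mu\|_\nu^2}{2\tau}\le T^{-0.503+o(1)}.
\end{equation}

\emph{Step 2: a good comparison density.} Let $t$ be the power of two in $[L^2\tau,2L^2\tau)$. Apply Theorem~\ref{thm:search} with $(\gamma,\gamma')=(0.015,0.02)$ for $i=0$, and with $(0.1,0.12)$ for $i\in\mathcal I$. The value $t$ is in the permitted range, by \eqref{eq:temps} and because $1/2.02>0.495$ and $1/2.12>0.468$. Let $A\in\mathcal A$ be the resulting set. Since $Z(\tau)\ge\tau^\lambda T^{-o(1)}$,
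\[
\pi_\tau(\Theta\setminus A)\le\frac{e^{-L^2}+t^{\lambda+\gamma_i}}{Z(\tau)}\le T^{o(1)}\tau^{\gamma_i}.
\]
Let $q=\pi_\tau1_A/\pi_\tau(A)$. For large $T$ we have $q\le2e/v(\tau)$. On $A$ we have $\nu\ge1/(CL^4v(12t))$. Since $v(12t)/v(\tau)=T^{o(1)}$, it follows that $q\le\Lambda\nu$. By \eqref{eq:gibbs},
\[
J_\mu(q)-F(\tau)=-\tau\log\pi_\tau(A)\le T^{o(1)}\tau^{1+\gamma_i}.
\]
Adding \eqref{eq:second} finishes the proof.
\end{proof}

Write \eqref{eq:est} as $\hat\mu_T=\sum_{i\in\{0\}\cup\mathcal I}w_i\hat F_i$, where
\[
W=1-\sum_{i\in\mathcal I}16^{-i}b_i,\qquad w_0=\frac1W,\qquad w_i=-\frac{16^{-i}b_i}{W}\quad(i\in\mathcal I).
\]
The weights sum to one, and $|W-1|\le2^{-R}$ by \eqref{eq:weights}.

\begin{lemma}\label{lem:extra}
$\big|\sum_iw_iF(\tau_i)-\mu^*\big|\le CLT^{-0.505}$.
\end{lemma}

\begin{proof}
\emph{Step 1: expansion of $Z$.} By Fubini's theorem, $Z(\tau)=\int_0^\infty e^{-s}v(\tau s)\,ds$. Since $v$ is bounded, the remainder in Assumption~\ref{as:vol} is at most $Ct^{\lambda+1}(1+t^C)$ for all $t>0$. Hence, for real $z\to\infty$,
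\[
Z(e^{-z})=E(z)+O(e^{-(\lambda+1)z}),\qquad
E(z)=\sum_{k=0}^Kc_ke^{-\lambda_kz}\int_0^\infty e^{-s}s^{\lambda_k}(z-\log s)^{m_k}\,ds .
\]
The $k$-th integral is a polynomial in $z$ of degree $m_k$, with leading coefficient $\Gamma(\lambda_k+1)$. So $E$ is entire.

\emph{Step 2: a large disc without zeros.} Put $u=\log(1/\tau_0)=0.495\log T$. On the complex disc $|z-u|\le u/2$ we have $\operatorname{Re}z\ge u/2$ and $u/2\le|z|\le3u/2$. Therefore, uniformly on this disc,
\[
E(z)=c_0\Gamma(\lambda+1)\,e^{-\lambda z}z^{m_0}\,(1+o(1)).
\]
For large $T$, the function $H=-\log E$ thus has a holomorphic branch on a neighborhood of the disc. This branch is real on the real axis and satisfies $|H|\le Cu$ on the disc. The points $z_i=u-i\log16$ lie in the disc, and
\[
F(\tau_i)=\mu^*+\tau_i\big(H(z_i)+O(\tau_i)\big)\qquad(i\in\{0\}\cup\mathcal I).
\]
Since $16^{-i}\tau_i=\tau_0$, we obtain
\begin{equation}\label{eq:ex}
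W\Big(\sum_iw_iF(\tau_i)-\mu^*\Big)=\tau_0\Big(H(u)-\sum_{i\in\mathcal I}b_iH(z_i)\Big)+O\big(\tau_0\,8^R\tau_{2R}\big).
\end{equation}
By \eqref{eq:weights} and \eqref{eq:temps}, the last term is $O(T^{-0.9})$.

\emph{Step 3: interpolation error.} The sum $\sum_{i\in\mathcal I}b_iH(z_i)$ is the value at $u$ of the polynomial that interpolates $H$ at the nodes $z_i$, $i\in\mathcal I$. Hermite's remainder formula gives
\[
H(u)-\sum_{i\in\mathcal I}b_iH(z_i)=\frac1{2\pi\sqrt{-1}}\oint_{|z-u|=u/2}\frac{H(z)}{z-u}\prod_{i\in\mathcal I}\frac{u-z_i}{z-z_i}\,dz .
\]
We have $0<u-z_i\le0.0555\log T$ and $u/2=0.2475\log T$. So each factor in the product has modulus at most $0.0555/0.192<1/e$. The whole expression is therefore at most $Cue^{-R}\le CLT^{-0.01}$ in absolute value. Substituting in \eqref{eq:ex} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Let $\mathcal H$ be the history of Stages 1 and 2. The conclusion of Lemma~\ref{lem:bias} is an $\mathcal H$-measurable event whose probability tends to one, and we work on this event. Decompose
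\[
\hat\mu_T-\mu^*=\Big(\sum_iw_iF(\tau_i)-\mu^*\Big)+\sum_iw_i\Delta_i+\sum_iw_i\Big(\bar y_i-\int q_i\mu\Big).
\]

\emph{Bias.} The first term is $O(LT^{-0.505})$ by Lemma~\ref{lem:extra}. For the second, note that $\sum_i|w_i|\to1$ and that $|w_i|\tau_i=|b_i|\tau_0/W$ for $i\in\mathcal I$. Lemma~\ref{lem:bias}, \eqref{eq:weights} and \eqref{eq:temps} give
\[
\sum_i|w_i|\Delta_i\le T^{o(1)}\big(T^{-0.503}+\tau_0^{1.015}+8^R\tau_0\tau_{2R}^{0.1}\big)=O(T^{-0.502}).
\]
Here we used $\tau_0^{1.015}=T^{-0.502425}$ and $8^R\tau_0\tau_{2R}^{0.1}\le T^{-0.517}$.

\emph{Noise of the batches in $\mathcal I$.} Given $\mathcal H$, their contribution to the third term has mean zero and variance at most $C4^{-R}L^2/T=o(1/T)$. Since $w_0\to1$ and $n_0/T\to1$, we conclude that
\begin{equation}\label{eq:linear}
\sqrt T(\hat\mu_T-\mu^*)=\sqrt{n_0}\Big(\bar y_0-\int q_0\mu\Big)+o_p(1).
\end{equation}

\emph{Batch $0$.} Since $\vol\Theta=1$, Jensen's inequality gives $\int q_0\log q_0\ge0$. Hence
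\begin{equation}\label{eq:conc}
\int q_0(\mu-\mu^*)\le F(\tau_0)-\mu^*+\Delta_0\le CL\tau_0\to0 .
\end{equation}
As $\mu$ is bounded, $\Var_{q_0}(\mu)\to0$. By continuity of $\mu$ and compactness of $\Theta$, the mass of $q_0$ outside any fixed neighborhood of $\Theta^*$ tends to zero.

Given $\mathcal H$, the outcomes in batch $0$ are independent and identically distributed. Their variance $s_T^2=\int q_0\sigma^2+\Var_{q_0}(\mu)$ satisfies
\[
\min_{\Theta^*}\sigma^2-o(1)\le s_T^2\le\max_{\Theta^*}\sigma^2+o(1),
\]
and so it is bounded away from zero. Their moments of order $2+\kappa$ are bounded uniformly in $T$ and $\mathcal H$. By the Berry--Esseen inequality, the conditional distribution function of $\sqrt{n_0}(\bar y_0-\int q_0\mu)/s_T$ is within $Cn_0^{-\kappa/2}$ of the standard normal one. The same moment bound makes the squared outcomes uniformly integrable, so the weak law of large numbers gives $\hat\sigma_T^2-s_T^2\to0$ in probability. The theorem now follows from \eqref{eq:linear} and Slutsky's lemma.
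\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
(i) Let $\Phi$ be the standard normal distribution function. Under $\mu+c$, the variables $y_i-\mu(\theta_i)$ are independent $\mathcal N(c,1)$. Together with the algorithm's randomization, they determine the whole experiment. So the laws under $c$ and $c+2/\sqrt T$ are within $2\Phi(1)-1$ in total variation. Hence
\[
\PP_{\mu+c}\big(\tilde\mu_T\le\mu^*+c+T^{-1/2}\big)+\PP_{\mu+c+2/\sqrt T}\big(\tilde\mu_T>\mu^*+c+T^{-1/2}\big)\le2\Phi(1).
\]
Integrate over $c\in[0,1-2/\sqrt T]$, and shift the variable in the second term. By dominated convergence, each integral tends to $\Phi(1/s)$, which we read as $1$ if $s=0$. So $s\ge1$.

(ii) Work first under $\mu$. Let $\theta^*$ be the minimizer, and let $\xi_T$ be $n_0^{-1/2}$ times the sum of the noise variables in batch $0$. Then $\xi_T$ is standard normal. By \eqref{eq:linear} and $\Var_{q_0}(\mu)\to0$, we have $\sqrt T(\hat\mu_T-\mu^*)=\xi_T+o_p(1)$.

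The log-likelihood ratio of $\mu+h/\sqrt T$ to $\mu$ is
\[
\frac1{\sqrt T}\sum_ih(\theta_i)\epsilon_i-\frac1{2T}\sum_ih(\theta_i)^2=h(\theta^*)\xi_T-\tfrac12h(\theta^*)^2+o_p(1),
\]
where $\epsilon_i=y_i-\mu(\theta_i)$. The equality holds because only $o(T)$ queries lie outside batch $0$, and because \eqref{eq:conc} gives $\int q_0(h-h(\theta^*))^2\to0$ in probability. By Le Cam's third lemma, $\sqrt T(\hat\mu_T-\mu^*)\dto\mathcal N(h(\theta^*),1)$ under $\mu+h/\sqrt T$.

Let $\theta_T$ minimize $\mu+h/\sqrt T$. Then $\theta_T\to\theta^*$, and
\[
h(\theta_T)\le\sqrt T\big(\min(\mu+h/\sqrt T)-\mu^*\big)\le h(\theta^*).
\]
So the middle term tends to $h(\theta^*)$, which proves (ii).

(iii) We construct budgets $T_n\uparrow\infty$ and functions $f_n\in C^\infty[0,1]$ such that $f_n$ attains its minimum on a nondegenerate interval and, for $n\ge1$,
\[
\|f_n-f_{n-1}\|_{C^n}\le\frac{2^{-n}}{T_{n-1}},\qquad
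\PP_{f_n}\big(\sqrt{T_n}\,|\tilde\mu_{T_n}-\min f_n|\ge n\big)\ge\frac13 .
\]
Start from $f_0=0$ and $T_0=1$. Given $f_{n-1}$, take $9n^2$ smooth functions $\varphi_l$ with values in $[0,1]$ and disjoint supports inside its minimizing interval. Require each $\varphi_l$ to equal one on some nondegenerate interval. Put $g_l=f_{n-1}-2nT_n^{-1/2}\varphi_l$, with $T_n>T_{n-1}$ so large that every $g_l$ satisfies the norm bound.

By \eqref{eq:kl}, at budget $T_n$ we have $\sum_l\KL(\PP_{f_{n-1}}\|\PP_{g_l})\le2n^2$. So some $g_l$ has $\mathrm{TV}(\PP_{f_{n-1}},\PP_{g_l})\le1/3$. The minima of $f_{n-1}$ and $g_l$ differ by $2n/\sqrt{T_n}$. Under at least one of these two functions, the error is therefore at least $n/\sqrt{T_n}$ with probability at least $1/3$. Let $f_n$ be that function.

The limit $\mu=\lim_nf_n$ is in $C^\infty[0,1]$, and $\|\mu-f_n\|_\infty\le2^{-n}/T_n$. By \eqref{eq:kl}, the laws under $\mu$ and $f_n$ at budget $T_n$ differ by $o(1)$ in total variation. Hence
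\[
\liminf_{n\to\infty}\ \PP_\mu\big(\sqrt{T_n}\,|\tilde\mu_{T_n}-\mu^*|\ge n-1\big)\ge\frac13 .\qedhere
\]
\end{proof}

\end{document}
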